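# Finiteness principle and Kiefer-Wolfowitz inequality in convex and $k$-monotone estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $d_n$ be the supremum distance from the empirical distribution function to the class of $k$-monotone distributions on $\mathbb N$ or on $[0,\infty)$. For $k=2$ this is, within a factor 3, its distance to the convex least squares estimator (LSE). We prove that $d_n$ is determined, up to a factor depending only on $k$, by the worst set of $6k+5$ points. For i.i.d. samples from an arbitrary $k$-monotone distribution, we bound $P(d_n>\varepsilon)$ from above and below in terms of one explicit sum. The bounds match up to constants, also in the exponents, and a remainder that is negligible for $\varepsilon\gg n^{-1}\log n$. It follows that the exact rate $n^{-1/2}$ conjectured by Balabdaoui and Durot for the discrete convex LSE holds if and only if the support of the true pmf contains a positive integer that is not a knot. For Zipf's law with index $\alpha>1$, the rate is $(n^{-1}\log n)^{(\alpha+2)/(\alpha+4)}$.

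**Keywords:** convex, finiteness principle, $k$-monotone, Kiefer-Wolfowitz theorem, Marshall lemma, pmf

## 1 Introduction

### 1.1 A short review

Shape-constrained estimators have been compared with the empirical distribution function $\mathbb F_n$ since Marshall (1970), who observed that passing to the least concave majorant (LCM) cannot increase the supremum distance to a concave distribution function. Kiefer and Wolfowitz (1976) deduced that the LCM and $\mathbb F_n$ are asymptotically equivalent under smoothness, strict curvature and bounded support. Their proof yields the rate $(n^{-1}\log n)^{2/3}$, which Durot and Tocquet (2003) showed to be exact in a regression model. Extensions are due to Durot and Lopuhaä (2014) and Fang (2019). Weak limits in the presence of flat parts were obtained by Beare and Fang (2017), and by Jankowski and Wellner (2009) for a probability mass function (pmf).

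Let now $\widehat F_n$ be the distribution function of the convex LSE, defined by Groeneboom et al. (2001) on $[0,\infty)$ and by Durot et al. (2013) on $\mathbb N$. The inequality $\|\widehat F_n-G\|_\infty\le2\|\mathbb F_n-G\|_\infty$, for every distribution function $G$ with a convex density or pmf, is due to Dümbgen et al. (2007) and to Balabdaoui and Durot (2015) respectively. Balabdaoui and Wellner (2007) used it to bound $\widehat F_n-\mathbb F_n$ by a multiple of $(n^{-1}\log n)^{3/5}$ on a compact interval where the density is smooth and strictly convex. On $\mathbb N$, Balabdaoui and Durot (2015) conjectured instead that $\sqrt n(\widehat F_n-\mathbb F_n)$ has a non-degenerate limit, so that the exact rate would be $n^{-1/2}$.

### 1.2 Local versus global

Let $\mathcal F_k$ be the class of distributions with a $k$-monotone density or pmf, where $k=1$ means decreasing and $k=2$ means convex. Put $d_n=\inf_{G\in\mathcal F_k}\|\mathbb F_n-G\|_\infty$. For $k=2$, the Marshall inequalities above give in both settings
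$$d_n\le\|\widehat F_n-\mathbb F_n\|_\infty\le3d_n. \tag{1.1}$$
The question is therefore how large $d_n$ is. For $k=1$, the gap between $\mathbb F_n$ and its LCM is a supremum over chords, that is, over triples of points. For $k\ge2$ the constraints can interact over long distances. Indeed, Cibulka et al. (2015) showed that whether a finite data set can be interpolated by a function with a convex derivative cannot be decided from subsets of bounded size. We show that $d_n$ is nevertheless a local quantity, in two senses.

The first is deterministic. If $\mathbb F_n$ can be fitted within $\varepsilon$ on every set of $6k+5$ points, then it can be fitted within $C_k\varepsilon$ everywhere (Theorem 2.5). For the discrete convex LSE four points suffice, which gives an explicit formula for $\|\widehat F_n-\mathbb F_n\|_\infty$ up to a factor 6. The underlying result, Proposition 2.4, holds for arbitrary sequences, and for $k\ge3$ it fails with the natural number $k+2$ of points. It is a higher-order version of the one-dimensional theorem of Hyers and Ulam (1952), and a one-sided counterpart of the theorem of Whitney (1957). The term "finiteness principle" is borrowed from smooth extension theory; see Fefferman et al. (2016) and Drake (2024).

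The second is probabilistic. Theorem 3.5 bounds $P(d_n>\varepsilon)$ from both sides through a sum over disjoint intervals. Each term involves only the mass of the interval and the distance on it from the true distribution function to the polynomials of degree at most $k$. The only assumption is that the sample is i.i.d. from a member of $\mathcal F_k$, and the constants depend only on $k$. The bounds are informative for $\varepsilon$ above a multiple of $n^{-1}\log n$. They determine when the conjectured rate holds, give the rates for power tails, and locate the grid size at which the discrete problem starts to behave like the continuous one.

Both theorems apply to the convex LSE through (1.1). For $k\ge3$, the lower bounds apply to every estimator with values in $\mathcal F_k$. The upper bounds then concern $d_n$, hence minimum distance estimators, and we do not claim them for least squares or maximum likelihood.

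## 2 Finiteness principle

We fix $k\ge1$ and put $r=k+1$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line. We write $\Delta_hf(x)=f(x+h)-f(x)$, $\Delta=\Delta_1$ and $\nabla f(x)=f(x)-f(x-1)$. The sample space is $\mathcal X=\mathbb N$ or $\mathcal X=[0,\infty)$, and in the latter case the observations are assumed positive. We denote by $S_G(x)$ the mass that $G$ gives to $[x,\infty)$, and by $\mathbb S_n$ the empirical version.

A distribution $G$ belongs to $\mathcal F_k$ if and only if, for some measure $\mu\ge0$,
$$S_G=\int g_t\,\mu(dt),\qquad g_t(x)=\begin{cases}(t-x+1)\cdots(t-x+k)\,1_{\{x\le t\}},&t\in\mathbb N,\ \text{ if }\mathcal X=\mathbb N,\\ (t-x)_+^k,&t>0,\ \text{ if }\mathcal X=[0,\infty);\end{cases} \tag{2.1}$$
see Williamson (1956) and Lefèvre and Loisel (2013). On $\mathbb N$ this means that the pmf $p$ satisfies $(-\Delta)^kp\ge0$, and then $k!\,\mu\{t\}=(-\Delta)^kp(t)=(-\Delta)^rS_G(t)$. In both settings $(-\Delta_h)^rS_G\ge0$ for all positive $h\in\mathcal X$.

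We call *mixture* any finite function of the form (2.1), whatever its value at 0. Dividing a non-zero mixture $\tilde S$ by $\tilde S(0)$ moves it by $|\tilde S(0)-1|$ in supremum norm. Hence every mixture satisfies
$$d_n\le2\|\tilde S-\mathbb S_n\|_\infty. \tag{2.2}$$

We also use the following classical fact.

**(D)** A divided difference of $f$ of order $j$ at distinct integers is a convex combination of the numbers $\Delta^jf(t)/j!$ with $[t,t+j]$ in the convex hull of the nodes. At real nodes it is an average of $f^{(j)}/j!$, provided that $f^{(j-1)}$ is absolutely continuous.

We begin with the discrete convex LSE. The averaging step in the next proof follows Dümbgen et al. (2007) and Balabdaoui and Durot (2015).

**Proposition 2.1** *Let $\mathcal X=\mathbb N$ and $k=2$. For integers $-1\le x_0<x_1<x_2<x_3$ put $\lambda_i=1/\prod_{j\ne i}(x_i-x_j)$, and let*
$$V=\sup_{x_0<\dots<x_3}\frac{-\sum_i\lambda_i\mathbb F_n(x_i)}{\sum_i|\lambda_i|}.$$
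*Then $0\le V\le d_n\le\|\widehat F_n-\mathbb F_n\|_\infty\le6V$.*

*Proof.* Nodes to the right of the data show that $V\ge0$. By (D), $\sum_i\lambda_iG(x_i)\ge0$ for $G\in\mathcal F_2$, whence $V\le d_n$.

Put $R=\widehat F_n-\mathbb F_n$ and $H(z)=\sum_{x<z}R(x)$. It is known that $H\ge0$, that $H$ vanishes at 0 and at the knots of the LSE, and that $R$ vanishes from the last knot on; see Durot et al. (2013) and Section 2 of Balabdaoui and Durot (2015). Let $\tau<\tau'$ be consecutive among 0 and the knots, and put $a=\tau-1$ and $b=\tau'$. Then $R(a)\le0\le R(b)$ and
$$\sum_{y=a+1}^xR(y)\ge0\ge\sum_{y=x}^{b-1}R(y),\qquad a<x<b. \tag{2.3}$$

Consider nodes $a<x<y<b$ and let $\omega(x)=(x-a)(b-x)$. The weights have signs $-,+,-,+$, and
$$|\lambda_0|\le|\lambda_1|=\frac1{(y-x)\omega(x)},\qquad|\lambda_3|\le|\lambda_2|=\frac1{(y-x)\omega(y)}.$$
Since $\widehat F_n$ is quadratic on $\{a,\dots,b\}$, we have $\sum_i\lambda_iR(x_i)\le V\sum_i|\lambda_i|$. The terms at $a$ and $b$ are non-negative, so that
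$$\frac{R(x)-2V}{\omega(x)}\le\frac{R(y)+2V}{\omega(y)},\qquad a<x\le y<b,$$
the case $x=y$ being trivial.

If $R(x)>2V$, this gives $R(y)+2V\ge(R(x)-2V)(b-y)/(b-x)$. Averaging over $y=x,\dots,b-1$ and using (2.3) yields $2V\ge(R(x)-2V)/2$, that is, $R(x)\le6V$. If $R(y)<-2V$, we get $R(x)-2V\le(R(y)+2V)(x-a)/(y-a)$, and averaging over $x=a+1,\dots,y$ yields $R(y)\ge-6V$. $\square$

For general $k$ we argue by duality, a standard tool in this kind of approximation problem; see Brown (1989). Fix an integer $M\ge r$ and an arbitrary real function $Y$ on $\{0,\dots,M\}$. For $T\subset\{0,\dots,M\}$, let
$$\delta_T(Y)=\min\Big\{\max_{x\in T}|Y(x)-S(x)|:\ (-\Delta)^rS(t)\ge0\ \text{ for }0\le t\le M-r\Big\}.$$
For a finitely supported $u:\mathbb Z\to\mathbb R$, put $|u|_*=\sum_x|\nabla^ru(x)|$, and call *knots of $u$* the points where $\nabla^ru\ne0$. Let $U$ be the polytope of all $u\ge0$ supported in $\{0,\dots,M-r\}$ with $|u|_*\le1$, and let
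$$\Lambda(u)=-\sum_tu(t)(-\Delta)^rY(t)=-\sum_x\nabla^ru(x)\,Y(x).$$
Linear programming duality gives
$$\delta_T(Y)=\max\{\Lambda(u):\ u\in U\text{ has all its knots in }T\}. \tag{2.4}$$

We shall split each vertex of $U$ into non-negative sequences with few knots, while keeping the sum of their norms bounded. In the next two lemmas, $u$ is a vertex of $U$, and $J$ is an interval of length $|J|$ that contains exactly $2r+1$ knots of $u$, including its two endpoints. We put $\nu(J)=\sum_{x\in J}|\nabla^ru(x)|$.

**Lemma 2.2** *We have $\max_Ju\le|J|^{r-1}\nu(J)$.*

*Proof.* A sequence that is carried by the knots in $J$ and is orthogonal to the polynomials of degree less than $r$ equals $\nabla^rv$ for some $v$ supported in $[\min J,\max J-r]$. These $v$ form a space of dimension $r+1$.

Suppose that $u$ has at most $r-1$ zeros in $J$. Then some $v\ne0$ in this space vanishes at these zeros and satisfies $\sum_x\operatorname{sign}(\nabla^ru(x))\nabla^rv(x)=0$. For small $\eta>0$, both $u\pm\eta v$ are non-negative and have norm $|u|_*$. This is impossible for a vertex.

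Hence $u$ has $r$ distinct zeros $x_1,\dots,x_r$ in $J$. By (D), $\nabla^{r-1}u$ takes a non-positive and a non-negative value in $J$, so that $|\nabla^{r-1}u|\le\nu(J)$ on $J$. If $x\in J$ is not a zero, then $u(x)$ is the product of $\prod_{i<r}(x-x_i)$ and the divided difference of $u$ at $x,x_1,\dots,x_{r-1}$. A second use of (D) gives the claim. $\square$

**Lemma 2.3** *There are an integer interval $K=[y,y']$ in the interior of $J$ and a sequence $u^+$ with $0\le u^+\le u$, equal to $0$ to the left of $K$ and to $u$ to the right of $K$, such that*
$$\nabla^ru^+=\rho+1_{(y',\infty)}\nabla^ru,$$
*where $\rho$ is supported on at most $r$ points and $\sum_x|\rho(x)|\le C\nu(J)$.*

*Proof.* Let $[z,z']$ be a longest gap between consecutive knots in $J$, so that $\ell=z'-z\ge|J|/(2r)$. Let $\theta\in(0,1/(4r))$ be a small constant, depending only on $k$, to be chosen below.

First, suppose that $\ell\le2/\theta$. Take $y=\min J+1$, $y'=y+r-1$ and $u^+=u1_{[y,\infty)}$. Then $\rho$ is supported in $K$ and $|\rho|\le2^r\max_Ju$. As $|J|\le C$, Lemma 2.2 gives the result.

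Now suppose that $\ell>2/\theta$. On $\{z+1-r,\dots,z'-1\}$, $u$ coincides with a polynomial $q$ of degree less than $r$. We shall truncate an expansion of $q$ in discrete B-splines.

Let $y$ maximize $u$ over the integers of $(z,z+\ell/2]$. For polynomials $f$ of degree less than $r$, put $\|f\|=\sup_{|x-y|\le\ell}|f(x)|$. Lagrange interpolation at the points $z+j\lfloor\ell/(2r)\rfloor$, $1\le j\le r$, gives $\|q\|\le Cq(y)$. By scaling, $\|f(\cdot-s)-f\|\le C|s|\ell^{-1}\|f\|$ for $|s|\le\ell$.

Let $h=\lfloor\theta\ell\rfloor$ and $\mathcal Af(x)=h^{-1}\sum_{i=0}^{h-1}f(x-i)$. On the above polynomials, $\mathcal A$ is within $C\theta$ of the identity. For $\theta$ small enough, we can therefore write $q=\mathcal A^r\tilde q$, where $\tilde q$ has degree less than $r$ and
$$0\le\tilde q\le2q(y)\quad\text{on }[y-rh,y+rh]. \tag{2.5}$$
Put $\psi=h\tilde q\,1_{y+h\mathbb Z}$. Then $\psi(x)-\tilde q(x)=\sum_\zeta\tilde q(x)\zeta^{x-y}$, where $\zeta$ runs over the $h$-th roots of unity other than 1. Each application of $\mathcal A$ lowers the degree of the polynomial factor of such a term. Hence $\mathcal A^r\psi=q$.

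Define $v=\mathcal A^r(\psi1_{[y,\infty)})$ and $y'=y+(r-1)h$, so that $y'<z'$. The kernel of $\mathcal A^r$ is non-negative and supported in $[0,r(h-1)]$. It follows that $v=0$ on $(-\infty,y)$, and that $q-v=\mathcal A^r(\psi1_{(-\infty,y)})$ vanishes on $(y'-r,\infty)$. By (2.5), both $v$ and $q-v$ are non-negative on $K=[y,y']$. Moreover, $\nabla^rv$ is $h^{-r}$ times the $r$-th backward difference with step $h$ of $\psi1_{[y,\infty)}$. It is thus supported on $y,y+h,\dots,y'$, and by Lemma 2.2
$$|\nabla^rv|\le2^{r+1}h^{1-r}q(y)\le C\nu(J).$$
It remains to set $u^+=v$ on $(-\infty,y']$ and $u^+=u$ on $(y',\infty)$. Since $u^+=u$ on $(y'-r,\infty)$, the claim holds with $\rho=\nabla^rv$. $\square$

**Proposition 2.4** *For every $M\ge r$ and every $Y$,*
$$\delta_{\{0,\dots,M\}}(Y)\le C\max\{\delta_T(Y):\ \#T\le6k+5\}.$$

*Proof.* By (2.4), the left side equals $\Lambda(u)$ for a vertex $u$ of $U$, which we may assume non-zero. Let $z_0<\dots<z_m$ be its knots and $L=\lfloor m/(2r)\rfloor$. For $1\le l\le L$, apply Lemma 2.3 to $J_l=[z_{2r(l-1)},z_{2rl}]$ to obtain $K_l=[y_l,y_l']$, $u_l^+$ and $\rho_l$. Put $u_0^+=u$, $u_{L+1}^+=0$ and $v_l=u_l^+-u_{l+1}^+$, so that $u=\sum_{l=0}^Lv_l$.

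The intervals $K_l$ are disjoint and ordered, whence $0\le v_l\le u$. With $\rho_0=\rho_{L+1}=0$, $y_0'=-\infty$ and $y_{L+1}'=\infty$, we have
$$\nabla^rv_l=\rho_l-\rho_{l+1}+1_{(y_l',y_{l+1}']}\nabla^ru.$$
The interval $(y_l',y_{l+1}']$ contains at most $4r-1$ knots of $u$. Hence the set $T_l$ of knots of $v_l$ has at most $6r-1=6k+5$ elements. Also, $\sum_l|v_l|_*\le|u|_*+C\sum_l\nu(J_l)\le C$. We conclude by summing the inequalities $\Lambda(v_l)\le|v_l|_*\,\delta_{T_l}(Y)$, which follow from (2.4). $\square$

*Remark.* For $k\ge3$, the number $6k+5$ in Proposition 2.4 cannot be replaced by $k+2$. To see this, let $t_0=\lfloor M/2\rfloor$ and choose $Y$ such that $\Lambda(v)=v(t_0+1)-Av(t_0)$. The elements of $U$ with at most $r+1$ knots lie on finitely many rays. They are unimodal, because each application of $\nabla$ adds a sign change. For $A$ large, such a $v$ can therefore satisfy $\Lambda(v)>0$ only if it vanishes on $(-\infty,t_0]$, and then $\Lambda(v)=\nabla^rv(t_0+1)\le1$. So $\delta_T(Y)\le1$ whenever $\#T\le k+2$.

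On the other hand, let $u(t)=(t-t_0)^2\chi((t-t_0)/M)$, where $\chi\ge0$ is smooth, supported in $[-1/4,1/4]$ and equal to 1 near 0. For large $M$ we have $\Lambda(u)=1$ and $|u|_*\le CM^{2-k}$, so that $\delta_{\{0,\dots,M\}}(Y)\ge cM^{k-2}$.

We can now state the finiteness principle for distribution functions.

**Theorem 2.5** *Let $\mathcal X=\mathbb N$ or $[0,\infty)$, and put*
$$V_n=\sup_{T\subset\mathcal X,\ \#T\le6k+5}\ \inf_{G\in\mathcal F_k}\ \max_{x\in T}|\mathbb S_n(x)-S_G(x)|.$$
*For every data set (of positive numbers if $\mathcal X=[0,\infty)$), we have $V_n\le d_n\le CV_n$.*

*Proof.* The first inequality is clear. Let $\mathcal X=\mathbb N$. Applying Proposition 2.4 to $\mathbb S_n$ and letting $M\to\infty$ along a subsequence, we obtain $S$ on $\mathbb N$ with $(-\Delta)^rS\ge0$ and $\|S-\mathbb S_n\|_\infty\le CV_n$. For $j=r-1,\dots,1$ successively, $(-\Delta)^jS$ is non-increasing with bounded partial sums, hence non-negative. So $S$ decreases to a limit with $|S(\infty)|\le CV_n$, and $S-S(\infty)$ is a mixture. Now apply (2.2).

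Let $\mathcal X=[0,\infty)$ and $\eta>0$. For $G\in\mathcal F_k$, the sequence $j\mapsto S_G(\eta j)$ is the survival function of a $k$-monotone pmf. The discrete case, applied to the data $\lfloor X_i/\eta\rfloor$, thus gives a probability measure $\pi_\eta$ on $\eta\mathbb N$ such that
$$\Big|\int\prod_{i=1}^k\Big(1-\frac x{t+i\eta}\Big)_+\pi_\eta(dt)-\mathbb S_n(x)\Big|\le CV_n,\qquad x\in\eta\mathbb N.$$
Let $\pi$ be a weak limit point on $[0,\infty]$ as $\eta\to0$. Since $\mathbb S_n$ is left-continuous, $|\int(1-x/t)_+^k\,\pi(dt)-\mathbb S_n(x)|\le CV_n$ for all $x>0$. Letting $x\to\infty$ gives $\pi\{\infty\}\le CV_n$. The restriction of $\pi$ to $(0,\infty)$ therefore defines a mixture within $2CV_n$ of $\mathbb S_n$ on $(0,\infty)$, and by continuity also at 0. We conclude with (2.2). $\square$

## 3 Kiefer-Wolfowitz inequality

In this section, $X_1,X_2,\dots$ are i.i.d. from $F\in\mathcal F_k$, with law $P$, survival function $S$ and measure $\mu$ as in (2.1). We denote by $\mathbb P_n$ the empirical measure and, on $\mathbb N$, by $p$ the pmf of $F$. For $I=[a,b]$ with $a<b$ in $\mathcal X$, let
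$$w(I)=P([a,b)),\qquad e(I)=\min_{\deg q\le k}\ \max_{x\in I\cap\mathcal X}|S(x)-q(x)|.$$
We call $I$ *admissible* if it contains at least $k+2$ points of $\mathcal X$. For $s,\varepsilon>0$, define
$$Q_s(\varepsilon)=\sup\sum_I\exp\Big(-\frac{s\,(\varepsilon+e(I))^2}{w(I)}\Big), \tag{3.1}$$
where the supremum is over finite families of admissible intervals with disjoint interiors, and terms with $w(I)=0$ are zero. We abbreviate $\varepsilon_I=\varepsilon+e(I)$.

Let $\iota=1$ on $\mathbb N$ and $\iota=0$ on $[0,\infty)$. For positive $h\in\mathcal X$ with $a+rh\le b$,
$$2^{-r}(-\Delta_h)^rS(a)\le e([a,b])\le C\int_{[a,b)}\min(t-a+\iota,\,b-t)^k\,\mu(dt). \tag{3.2}$$
The first inequality holds because $\Delta_h^r$ annihilates the polynomials of degree at most $k$. For the second, note that $g_t$ is such a polynomial on $[a,b]\cap\mathcal X$ if $t\notin[a,b)$. Otherwise it is within $k!(t-a+\iota)^k$ of 0, and within $(b-t)^k$ of its polynomial branch.

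Following Kiefer and Wolfowitz (1976), we bound $d_n$ by constructing a member of the class close to the data. In place of their interpolation we add small steps to $S$. The height of the steps that can be added is measured by
$$\kappa(\nu)=\min_{z_1,\dots,z_k\in\mathbb R}\int\prod_{i=1}^k|t-z_i|\,\nu(dt),$$
defined for a finite measure $\nu$ carried by a compact interval. The $z_i$ can be taken in that interval. In particular, $\kappa$ is continuous in total variation among the measures carried by it.

**Lemma 3.1** *Let $\nu$ be a finite measure on $[a,b]\cap\mathcal X$ with $\kappa(\nu)>0$. There is a signed measure $\sigma$ with $|\sigma|\le r\nu/\kappa(\nu)$ such that $s=\int g_t\,\sigma(dt)$ takes its values in $[0,1]$, equals 1 for $x\le a$, and equals 0 for $x>b$.*

*Proof.* For distinct $t_0,\dots,t_k$ in $[a,b]\cap\mathcal X$, consider the divided difference
$$\sum_{i=0}^k\frac{g_{t_i}(x)}{\prod_{j\ne i}(t_i-t_j)}. \tag{3.3}$$
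The $k$-th difference or derivative of $t\mapsto g_t(x)$ takes only the values 0 and $k!$. By (D), (3.3) lies in $[0,1]$. It equals 1 for $x\le a$, since $g_t(x)$ is then a monic polynomial in $t\in[a,b]$, and it vanishes for $x>b$.

Let $D(t_1,\dots,t_j)=\prod_{i<l}|t_i-t_l|$ and $Z_j=\int D\,d\nu^{\otimes j}$. As $\kappa(\nu)>0$, the support of $\nu$ has more than $k$ points, so $Z_k>0$. Integrating over one variable first gives $Z_{k+1}\ge\kappa(\nu)Z_k$.

Define $s$ by averaging (3.3) with respect to $Z_{k+1}^{-1}D\,d\nu^{\otimes(k+1)}$. The ratio $D(t_0,\dots,t_k)/\prod_{j\ne i}|t_i-t_j|$ is the value of $D$ at the $k$ nodes other than $t_i$. Hence $s=\int g_t\,\sigma(dt)$ with $|\sigma|\le r(Z_k/Z_{k+1})\nu\le r\nu/\kappa(\nu)$. $\square$

**Lemma 3.2** *Let $0<\varepsilon\le1$. There are points $a_0<\dots<a_{m+1}$ of $\mathcal X$, with $0\le m\le2/\varepsilon$, such that*

*(i) $P([0,a_0))\le\varepsilon$ and $P([a_{m+1},\infty))\le\varepsilon$;*

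*(ii) for $j<m$, the restriction of $\mu$ to $[a_j,a_{j+1}]$ is finite and satisfies $\kappa\ge\varepsilon$;*

*(iii) for $j\le m$, the interval $[a_j,a_{j+1}]$ can be divided into at most $2k+1$ intervals $I$, called pieces, with $e(I)\le C\varepsilon$.*

*Proof.* Take $a_0=0$ on $\mathbb N$, and $a_0>0$ small enough for (i) on $[0,\infty)$. Let
$$a_{j+1}=\inf\{b\in\mathcal X:\ b>a_j,\ \kappa(\mu|_{[a_j,b]})>\varepsilon\}$$
as long as this set is non-empty. Since $\kappa$ vanishes on point masses, its continuity gives $a_{j+1}>a_j$, property (ii), and
$$\kappa(\mu|_{[a_j,a_{j+1})})\le\varepsilon. \tag{3.4}$$
We have $\kappa(\nu)\le\int t^k\,d\nu$ and $\int t^k\,d\mu\le S(0)=1$, and each point lies in at most two of the closed intervals. So the construction stops at some $a_m$ with $m\le2/\varepsilon$. Choose $a_{m+1}>a_m$ large enough for (i). Then (3.4) also holds for $j=m$.

Let $z_1,\dots,z_k$ attain the minimum in (3.4). On $[0,\infty)$, cut $[a_j,a_{j+1}]$ at the $z_i$. On $\mathbb N$, let $y_i$ be a nearest integer to $z_i$ and cut at $y_i$ and $y_i+1$; the pieces $[y_i,y_i+1]$ have $e=0$. On every other piece $[a,b]$, in both settings, $|t-z_i|\ge\frac12\min(t-a+\iota,b-t)$ for all $i$ and all $t\in[a,b)\cap\mathcal X$. Now (iii) follows from (3.2) and (3.4). $\square$

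**Proposition 3.3** *For $\varepsilon\ge1/n$, we have $P(d_n>\varepsilon)\le CQ_{cn}(\varepsilon)+Cne^{-cn\varepsilon}$.*

*Proof.* We may assume that $\varepsilon\le1$. Put $\eta=1/(4(k+1)(2k+1))$.

On $\mathbb N$, we first single out the sites where the curvature is large enough to absorb the sampling error exactly. Consider the windows $W_t=[t,t+r]$, $t\in\mathbb N$. Subtracting $k!\,\mu\{t\}$ from $S(t)$ makes $S$ a polynomial of degree at most $k$ on $W_t$, so
$$e(W_t)\le k!\,\mu\{t\}. \tag{3.5}$$
For $y\in\mathbb N$, let $W(y)$ minimize $e(W_t)$ over $t\in\mathbb N\cap[y-k,y]$, and let $\gamma(y)$ be the minimum. Put $\Gamma=\{y:\gamma(y)>\varepsilon\}$ and $\xi_y=(\mathbb P_n-P)\{y\}$. Since $\gamma(y)\le e(W_y)\le w(W_y)$, we have $\#\Gamma\le r/\varepsilon$. On $[0,\infty)$, put $\Gamma=\emptyset$.

In both cases $\mathbb S_n=S+E_1+E_2$, where
$$E_1(x)=\sum_{y\in\Gamma,\ y\ge x}\xi_y,\qquad E_2(x)=(\mathbb P_n-P)([x,\infty)\setminus\Gamma).$$
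We claim that $d_n\le\varepsilon$ under the following two conditions:

(a) $|\xi_y|\le2^{-r}\gamma(y)$ for all $y\in\Gamma$;

(b) the oscillation of $E_2$ is at most $\eta\varepsilon$ on $[0,a_0]$, on $[a_{m+1},\infty)$ and on each piece of Lemma 3.2.

On $\mathbb N$, the sequence $E_1$ is finitely supported, so $E_1=\int g_t\,\sigma(dt)$ with $\sigma\{t\}=(-\Delta)^k(\xi1_\Gamma)(t)/k!$. By (a) and (3.5), $|\sigma\{t\}|\le e(W_t)/(2\,k!)\le\mu\{t\}/2$. On $[0,\infty)$ we take $\sigma=0$.

For $j<m$, let $s_j$ and $\sigma_j$ be given by Lemma 3.1 for $\mu|_{[a_j,a_{j+1}]}$, and put $\theta_j=E_2(a_j)-E_2(a_{j+1})$. By (b), $|\theta_j|\le(2k+1)\eta\varepsilon$, whence
$$\Big|\sum_{j<m}\theta_j\sigma_j\Big|\le2r(2k+1)\eta\,\mu=\mu/2.$$
Thus $\tilde S=S+E_1+\sum_{j<m}\theta_js_j$ is a mixture. For $x\in(a_j,a_{j+1}]$ with $j<m$,
$$\mathbb S_n(x)-\tilde S(x)=E_2(x)-E_2(a_{j+1})-\theta_js_j(x)+E_2(a_m).$$
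For $x\le a_0$ this difference equals $E_2(x)-E_2(a_0)+E_2(a_m)$, and for $x>a_m$ it equals $E_2(x)$. As $E_2(\infty)=0$, (b) gives $|E_2|\le(2k+2)\eta\varepsilon$ on $[a_m,\infty)$. Hence $\|\mathbb S_n-\tilde S\|_\infty\le(6k+4)\eta\varepsilon\le\varepsilon/2$, and the claim follows from (2.2).

It remains to bound the probability that (a) or (b) fails. If $P(A)\le w$ and $v>0$, then
$$P\Big(\sup_{J\text{ interval}}|(\mathbb P_n-P)(A\cap J)|>v\Big)\le Ce^{-cnv^2/w}+Ce^{-cnv}. \tag{3.6}$$
Indeed, by Bernstein's inequality, $|(\mathbb P_n-P)(A)|\le v/2$ outside an event of probability at most $2e^{-cnv^2/(w+v)}$. In that case at most $n(w+v)$ observations fall in $A$. The Dvoretzky-Kiefer-Wolfowitz inequality, applied conditionally on their number, then gives a bound of the same form.

We apply (3.6) in three cases.

* Each of the two outer regions contributes at most $Ce^{-cn\varepsilon}$, by Lemma 3.2(i).
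* An admissible piece $I$ has $\eta\varepsilon\ge c\varepsilon_I$. It contributes at most $Ce^{-cn\varepsilon_I^2/w(I)}+Ce^{-cn\varepsilon}$.
* Non-admissible pieces $[a,b]$ occur only on $\mathbb N$, and have $b-a\le k$. Condition (b) for these pieces and condition (a) both hold if $|\xi_y|\le c(\varepsilon+\gamma(y))$ for all $y$ in $\Gamma$ or in such an $[a,b)$. Since $p(y)\le w(W(y))$, each such site contributes at most $Ce^{-cn\varepsilon_I^2/w(I)}+Ce^{-cn\varepsilon}$ with $I=W(y)$.

The pieces have disjoint interiors. Each window equals $W(y)$ for at most $r$ sites, and the windows split into $r$ families of admissible intervals with disjoint interiors. Finally, the total number of events is at most $C/\varepsilon\le Cn$. Summing completes the proof. $\square$

**Proposition 3.4** *For $\varepsilon\ge1/n$, we have*
$$P(d_n>\varepsilon)\ge\frac{Q_{Cn}(\varepsilon)}{C+Q_{Cn}(\varepsilon)}-Cne^{-cn\varepsilon}.$$

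*Proof.* Fix a family as in (3.1), and let $K\ge1$ be a large constant depending only on $k$. If $0<w(I)\le K\varepsilon_I$, then
$$e^{-n\varepsilon_I^2/w(I)}\le e^{-n\varepsilon/(2K)}\,e^{-n\varepsilon^2/(2w(I))}\le e^{-n\varepsilon/(2K)}\,\frac{2w(I)}{n\varepsilon^2}.$$
These terms sum to at most $2ne^{-n\varepsilon/(2K)}$, which is absorbed by the remainder. We may thus assume that the family is non-empty and that $w(I)>K\varepsilon_I$ throughout. In particular, $\varepsilon<1$ and $nw(I)>K$.

For $I=[a,b]$, let $h=(b-a)/r$, rounded down on $\mathbb N$, and put
$$\varphi_I=2^{-r}\sum_{j=0}^k(-1)^{j+1}\binom kj1_{[a+jh,\,a+(j+1)h)}.$$
For any distribution $G$ we have $\int\varphi_I\,dG=-2^{-r}(-\Delta_h)^rS_G(a)$, which is non-positive on $\mathcal F_k$. Together with (3.2), this gives
$$\mathbb P_n\varphi_I\le d_n,\qquad-e(I)\le P\varphi_I\le0,\qquad P\varphi_I^2\le w(I). \tag{3.7}$$
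The $\varphi_I$ have disjoint supports. Let $M$ be Poisson with mean $n/2$, independent of the observations, and put $T_I=\sum_{i\le M}\varphi_I(X_i)$. The events
$$B_I=\big\{T_I>n\varepsilon_I+\sqrt{nw(I)}\big\}$$
are then independent.

We first bound $P(B_I)$ from below, writing $w=w(I)$. The number $N_I$ of indices $i\le M$ with $X_i\in[a,a+h)$ is Poisson. Since the density or pmf is non-increasing, its mean $\lambda$ satisfies $nw/(4r)\le\lambda\le nw$. We can write
$$T_I=ET_I+2^{-r}(\lambda-N_I)+T_I',$$
where $ET_I\ge-ne(I)/2$, and $T_I'$ is centered, independent of $N_I$ and has variance at most $nw$. Put $z=2^{r+1}(n\varepsilon_I+\sqrt{nw})$. Then $B_I$ occurs if $N_I\le\lambda-z$ and $T_I'\ge-\sqrt{nw}$. The latter event has probability at least $1/2$ by Cantelli's inequality.

For $K$ large enough, $\sqrt\lambda\le z\le\lambda/4$. By Stirling's formula, $P(N_I=j)\ge c\lambda^{-1/2}e^{-(j-\lambda)^2/\lambda}$ for $1\le j\le\lambda$. Summing over the integers of $[\lambda-2z,\lambda-z]$ yields
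$$P(B_I)\ge ce^{-4z^2/\lambda}\ge c\,e^{-Cn\varepsilon_I^2/w(I)}. \tag{3.8}$$

We now return to the sample of size $n$. Condition on $M$ and $X_1,\dots,X_M$, with $M\le n$. Let $L$ be the number of events $B_I$ that occur, and let $\psi$ be the sum of $\varphi_I/\sqrt{nw(I)}$ over the corresponding intervals. By (3.7), the centered sum $\sum_{M<i\le n}(\psi(X_i)-P\psi)$ has variance at most $L$. Again by (3.7), this sum is at most $-L$ if $d_n\le\varepsilon$. So, by Cantelli's inequality, the conditional probability that $d_n\le\varepsilon$ is at most $1/(1+L)$.

With $\bar L=\sum_IP(B_I)$, independence gives
$$E\frac1{1+L}=\int_0^1Es^L\,ds\le\int_0^1e^{-\bar L(1-s)}\,ds\le\frac2{2+\bar L}.$$
Hence $P(d_n>\varepsilon)\ge\bar L/(2+\bar L)-P(M>n)$, where $P(M>n)\le e^{-cn}\le e^{-cn\varepsilon}$. We conclude by using (3.8) and taking the supremum over the families. $\square$

We can now state the two-sided Kiefer-Wolfowitz inequality.

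**Theorem 3.5** *Let $\mathcal X=\mathbb N$ or $[0,\infty)$. There are $c,C>0$, depending only on $k$, such that for every $F\in\mathcal F_k$, every i.i.d. sample of size $n\ge1$ from $F$ and every $\varepsilon>0$,*
$$\frac{Q_{Cn}(\varepsilon)}{C+Q_{Cn}(\varepsilon)}-Cne^{-cn\varepsilon}\ \le\ P(d_n>\varepsilon)\ \le\ C\,Q_{cn}(\varepsilon)+Cne^{-cn\varepsilon}.$$
*For $k=2$, the same holds with $\|\widehat F_n-\mathbb F_n\|_\infty$ in place of $d_n$.*

*Proof.* For $\varepsilon<1/n$, both inequalities are trivial once $C\ge e^c$. For $\varepsilon\ge1/n$, they are Propositions 3.3 and 3.4. The last assertion follows from (1.1) and $Q_s(\varepsilon/3)\le Q_{s/9}(\varepsilon)$. $\square$

We end with two consequences. For $k=2$, both hold for $\|\widehat F_n-\mathbb F_n\|_\infty$ as well as for $d_n$.

**Corollary 3.6** *Fix $F\in\mathcal F_k$. If some admissible interval has $w(I)>0$ and $e(I)=0$, then $\sqrt n\,d_n$ is bounded in probability and $\liminf_nP(\sqrt n\,d_n>t)>0$ for every $t>0$. Otherwise $\sqrt n\,d_n\to0$ in probability. For a convex pmf $p$, the first case occurs if and only if some $x\ge1$ satisfies $p(x)>0$ and $p(x-1)-2p(x)+p(x+1)=0$.*

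*Proof.* We always have $d_n\le\|\mathbb F_n-F\|_\infty=O_p(n^{-1/2})$. Apply Theorem 3.5 with $\varepsilon=t/\sqrt n$, so that the remainder tends to 0. In the first case $Q_{Cn}(\varepsilon)\ge e^{-Ct^2/w(I)}$, which gives the claim.

In the second case, fix $\delta>0$. Since $e^{-x}\le2/x^2$, the intervals with $w(I)\le\delta$ contribute at most $C\delta/t^4$ to $Q_{cn}(\varepsilon)$. Every admissible interval with $w(I)>\delta$ contains a member of a fixed finite collection of admissible intervals of positive mass. On $\mathbb N$, one can take the windows $W_a$ with $S(a)>\delta$, and on $[0,\infty)$ the intervals between consecutive quantiles on a fine enough grid. Hence $e(I)\ge e_\delta$ for some $e_\delta>0$, and these intervals contribute at most $\delta^{-1}e^{-cne_\delta^2}$. Let $n\to\infty$ and then $\delta\to0$.

Finally, on $\mathbb N$, if an admissible $[a,b]$ has $w>0$ and $e=0$, then so does $W_a$. For $k=2$, this is the stated condition with $x=a+1$. $\square$

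Thus the rate conjectured by Balabdaoui and Durot (2015) is correct exactly when the support of $p$ contains a positive integer that is not a knot. In that case, no weak limit of $\sqrt n(\widehat F_n-\mathbb F_n)$ in supremum norm can be degenerate. In all other cases the limit is zero. For a finite support, this last fact is implicit in Section 4.2 of Balabdaoui et al. (2014).

In the last statement and its proof, $\asymp$, $\lesssim$ and $\gtrsim$ hide constants that may depend on $k$, on $\alpha$ and on the constants in the hypotheses, but not on $t$, $n$ or $N$.

**Corollary 3.7** *Let $\mathcal X=\mathbb N$. The following bounds hold with probability tending to one.*

*(i) If $(-\Delta)^kp(t)\asymp(t+1)^{-\alpha-k}$ on $\mathbb N$ for some $\alpha>1$, as is the case for Zipf's law $p(t)\propto(t+1)^{-\alpha}$, then*
$$d_n\asymp(n^{-1}\log n)^{(\alpha+k)/(\alpha+2k)}.$$

*(ii) Let $p$ and $N\ge1$ depend on $n$, with $p$ supported on $\{0,\dots,N\}$ and $(-\Delta)^kp(t)\asymp N^{-k-1}$ for $0\le t\le N$. Put $N_n=(n/\log n)^{1/(2k+1)}$. There is a constant $A$ such that $d_n\asymp(n^{-1}\log n)^{(k+1)/(2k+1)}$ if $N\ge AN_n$, whereas $d_n\lesssim n^{-1}\log n$ if $N\le N_n/A$.*

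*Proof.* Suppose that $\varepsilon$ and all the ratios $\varepsilon_I^2/w(I)$, for admissible $I$, are at least $Bn^{-1}\log n$. Then $Q_{cn}(\varepsilon)\le2n^{-cB/2}/(cn\varepsilon^2)$, and Theorem 3.5 gives $P(d_n>\varepsilon)\to0$ for $B$ large enough. We use this criterion for the upper bounds. We also use (3.2), noting that $(-\Delta_h)^rS(a)$ is a sum of $h^r$ terms $(-\Delta)^kp(t)$ with $a\le t\le a+r(h-1)$. Below, $A$ is a large constant on which the hidden constants do not depend until it is fixed.

(i) Put $\beta=\alpha+k$ and $x_n=(n/\log n)^{1/(\alpha+2k)}$. Summation gives $p(t)\asymp(t+1)^{-\alpha}$. For an admissible $I=[a,b]$, let $\ell=\min(b-a,a+1)$ and $h=\max(1,\lfloor\ell/r\rfloor)$. Then
$$w(I)\lesssim\ell(a+1)^{-\alpha},\qquad e(I)\gtrsim\ell^r(a+1)^{-\beta}.$$
As $r\alpha\ge\beta$, we get $w(I)\lesssim e(I)^{\alpha/\beta}$, so that $\varepsilon_I^2/w(I)\gtrsim\varepsilon^{(\alpha+2k)/\beta}$. The criterion therefore applies with $\varepsilon=Ax_n^{-\beta}$.

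For the lower bound, take $\varepsilon=(Ax_n)^{-\beta}$ and the windows $W_t$ with $t\in r\mathbb N\cap[Ax_n,2Ax_n]$. By (3.5), they satisfy $n\varepsilon_I^2/w(I)\lesssim A^{-\alpha-2k}\log n$. Their number is of order $Ax_n$, so $Q_{Cn}(\varepsilon)\to\infty$ for $A$ large enough. Theorem 3.5 then gives $P(d_n>\varepsilon)\to1$.

(ii) Here $p\lesssim1/N$, and $p\gtrsim1/N$ on $[0,N/2]$. For an admissible $I=[a,b]$ with $a\le N$, let $\ell=\min(b-a,N+1-a)$. As above, $w(I)\lesssim\ell/N$ and $e(I)\gtrsim(\ell/N)^r$. Hence
$$\varepsilon_I^2/w(I)\gtrsim\max(\varepsilon,N^{-r})^{(2k+1)/r}.$$
The criterion applies with $\varepsilon=AN_n^{-r}$ for every $N$, and with $\varepsilon=An^{-1}\log n$ if $N\le N_n/A$.

If $N\ge AN_n$, take $\varepsilon=(AN_n)^{-r}$ and consecutive intervals of length $r\lceil N/(AN_n)\rceil$ in $[0,N/2]$. By (3.2), they satisfy $n\varepsilon_I^2/w(I)\lesssim A^{-2k-1}\log n$. Their number is of order $AN_n$, so again $Q_{Cn}(\varepsilon)\to\infty$ for $A$ large enough. $\square$
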